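# Pricing a Common Budget in Stochastic Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The members of a team, each acting on their own information, draw on one budget that must be respected almost surely. We ask for which information structures this budget has an integrable Lagrange multiplier in every convex problem, and how integrable the multiplier is. A necessary and sufficient condition is given for arbitrary σ-algebras. For Gaussian signals it reduces to the absence of an information cycle, and for partially ordered time with independent shocks, to the absence of a crown. When there is a cycle, the budget can have positive marginal value and yet almost never be exhausted. When there is none, we find the critical exponent for uniform $L_p$ bounds on the multiplier. For independent shocks it is determined by the width of the order.

**Keywords** Team decision problems, Common budget, Lagrange multipliers, Partially ordered time, Exact penalties

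**Mathematics Subject Classification – MSC2020:** 90C15, 90C46, 93E20, 60G15

## 1. Introduction

**1. A constraint that nobody controls.** Evstigneev, Vanaei and Zhitlukhin [8] construct integrable multipliers for the material and informational constraints of a convex team problem. In their model every material constraint belongs to one agent, who observes everything on which it depends and can restore it alone. This is the team version of the relatively complete recourse of Rockafellar and Wets [16].

A common budget, familiar from the study of resource allocation in teams [11], is not of this kind. Each agent can stop spending, but none can undo what the others spend, and possibly none knows it. We ask whether such a budget still has a state-contingent price.

**2. The answer.** It depends on how the agents' information overlaps. Theorem 1 gives a criterion for arbitrary σ-algebras. For Gaussian signals, Theorem 2 identifies the only obstruction: three or more agents observe quantities tied by a single linear identity, and none of them observes any other combination of these quantities. Theorem 3 deals with the size of the price. If a cut in individual spending costs at most its $L_k$ norm, then the budget can be enforced by a fine on the $L_h$ norm of the overdraft. A universal rate for the fine exists when $h>k\kappa$ and does not exist when $h<k\kappa$, where $\kappa$ is an explicit geometric index of the information structure.

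**3. Earlier work.** A related existence question arises in Radner's economies with asymmetric information. Hervés-Beloso, Martins-da-Rocha and Monteiro [13] obtain equilibria with infinitely many states when the private signals take finitely many values, and they report non-existence results of Podczeck et al. for the general case. Adapted divisions of a unit budget are also the randomized stopping points of optimal stopping over partially ordered sets; see Mandelbaum and Vanderbei [14] and Dalang, Trotter and de Werra [6].

Our proofs borrow several ideas. Singular functionals are removed as in [8, 16]. Gluing marginals along a tree goes back to Vorob'ev [17], and the corresponding notions of acyclicity are studied in [1, 9]. Their analogue for subspaces is the linearly joined sequence of Eisenbud, Green, Hulek and Popescu [7]. Our Lemma 2 is a variant, for real subspaces and their subfamilies, of a result in [7]; the connection with non-negative quadratic forms is due to Blekherman, Sinn and Velasco [2]. The use of a square to force singularity of a measure with given marginals appears in Gladkov, Kolesnikov and Zimin [10, Remark 2.10].

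Minimal $L_p$ densities on a cube with given one-dimensional marginals are considered in [12]. For two scalar signals, $\kappa$ is the exponent known from Borell's reverse hypercontractivity [4, 15]; see [5] for several Gaussian vectors. To our knowledge, neither the classification of information structures nor the critical exponent for the price has been given before.

The results are stated in Section 2 and proved in Section 3. Section 4 treats special information structures and fines. The functional-analytic tools are listed in the Appendix.

## 2. Model and results

**1. The model.** Let $T$ be a finite set of agents and $(\Omega,\mathcal F,P)$ a probability space. Agent $t$ observes a σ-algebra $\mathcal F_t\subseteq\mathcal F$ and chooses a point of a set $A_t(\omega)$ in a finite-dimensional space. We write $E_t$ for $E(\cdot\mid\mathcal F_t)$. A *subteam* is a non-empty subset of $T$.

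As in [8], a *program* is a family $x=(x_t)$ of $\mathcal F$-measurable functions with $x_t\in A_t$ a.s. It is *adapted* if each $x_t$ is $\mathcal F_t$-measurable. The sets of programs and of adapted programs are denoted by $X$ and $H$. A decision $a$ of agent $t$ costs $c_t(\omega,a)$, and $c(x)=\sum_t c_t(x_t)$ is the total expenditure. The problem is:

$(\mathcal P)$ Maximize $F(x)$ over $x\in H$ subject to $c(x)\le1$ a.s.

The following conditions are always assumed.

(A) The sets $A_t(\omega)$ are convex, closed, uniformly bounded and $\mathcal F_t$-measurable in $\omega$. They contain balls of a fixed positive radius with $\mathcal F_t$-measurable centres.

(B) The function $c_t$ is $\mathcal F_t\times$Borel measurable. For $a\in A_t(\omega)$ it is non-negative, uniformly bounded, convex and continuous in $a$.

(C) The functional $F:X\to\mathbb R$ is concave and continuous under a.s. convergence.

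(D) Every agent can abstain: there is $x^0\in H$ with $c_t(x_t^0)=0$ for all $t$.

The maximum $F^*$ in $(\mathcal P)$ is attained, by the Komlós argument of [8, Section 3.1].

**2. Prices.** A *price* for $(\mathcal P)$ is an integrable function $p\ge0$ such that
$$F(x)+Ep\,(1-c(x))\le F^*\qquad(x\in H).\tag{1}$$
Given a price, we may apply (FA5) to the left-hand side of (1). This yields integrable $q_t$ with
$$F(x)+Ep\,(1-c(x))+\sum_tEq_t(x_t-E_tx_t)\le F^*\qquad(x\in X).$$
Thus a price exists exactly when there is a full system of stochastic Lagrange multipliers.

**Definition.** The information structure $(\mathcal F_t)$ is *priceable* if every problem $(\mathcal P)$ on it has a price.

**3. Existence of prices.** For a subteam $S$, put
$$K_S=\{(E_tp)_{t\in S}:\ p\in L_1(\mathcal F),\ p\ge0\}\subseteq\prod_{t\in S}L_1(\mathcal F_t),$$
and let $\bar K_S$ be the norm closure of this convex cone.

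**Theorem 1.** *An information structure is priceable if and only if $K_S$ is closed for every subteam $S$.*

Now suppose that the agents observe finitely many jointly Gaussian variables. Equivalently,
$$\mathcal F_t=\sigma(\Pi_t\xi),\tag{2}$$
where $\xi$ is a standard Gaussian vector in $\mathbb R^d$ and $\Pi_t$ is the orthogonal projection onto a subspace $U_t$. Put $U_S=\sum_{t\in S}U_t$. We assume $U_T\ne\{0\}$.

A subteam is *decomposable* if its members can be numbered $1,\dots,m$ so that for each $i\ge2$ there is $j(i)<i$ with
$$U_i\cap(U_1+\dots+U_{i-1})\subseteq U_{j(i)}.\tag{3}$$
An *information cycle* is a subteam $S$ with $|S|\ge3$, together with vectors $\ell_t\in U_t$ $(t\in S)$ whose span $Z$ satisfies
$$\sum_{t\in S}\ell_t=0,\qquad\dim Z=|S|-1,\qquad Z\cap U_t=\mathbb R\ell_t\quad(t\in S).\tag{4}$$

**Theorem 2.** *For the structure (2), the following are equivalent:*

*(i) it is priceable;*

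*(ii) it contains no information cycle;*

*(iii) every subteam is decomposable.*

*If there is a cycle, then there is a problem with $A_t=[0,2]$, $c_t(a)=a$ and an additive, strictly concave quadratic objective with bounded coefficients, which has the following properties. Its unique solution leaves part of the budget unspent almost surely, while the derivative of its optimal value with respect to the budget equals $1$.*

For example, agents observing $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$ form a cycle. So do agents observing $(\xi_1,\xi_2)$, $(\xi_2,\xi_3)$ and $(\xi_3,\xi_1)$. Adding a member who observes everything makes the whole team decomposable, but does not make it priceable.

**Remark.** Identify $p$ with the measure $pP$ and $E_tp$ with its restriction to $\mathcal F_t$. One then sees that closedness of $K_S$ depends only on the null sets of $P$. Hence (i)–(iii) are equivalent whenever $\xi$ has an almost everywhere positive density.

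**4. The critical exponent.** Let $1\le k<\infty$. A prime on an exponent denotes its conjugate. The next condition bounds the loss caused by a cut in spending.

(E$_k$) For every $x\in H$ and all $\mathcal F_t$-measurable $\delta_t$ with $0\le\delta_t\le c_t(x_t)$, there is $\tilde x\in H$ such that $c_t(\tilde x_t)\le c_t(x_t)-\delta_t$ for all $t$ and $F(\tilde x)\ge F(x)-\sum_t\|\delta_t\|_k$.

For instance, (E$_1$) holds if the decisions are the amounts spent and $F$ is an expected utility with marginal utilities at most $1$.

Call a subteam $S$ an *antichain* if $U_t\not\subseteq U_u$ for distinct $t,u\in S$. Define
$$\kappa=\max_{S\text{ antichain}}\ \max\Big\{|z|^2+\sum_{t\in S}\big(1-|\Pi_tz|^2\big):\ z\in U_S,\ |\Pi_tz|\le1\ (t\in S)\Big\}.\tag{5}$$
Taking $z=0$ shows that $\kappa\ge|S|$ for every antichain $S$.

**Theorem 3.** *Suppose that the structure (2) contains no information cycle.*

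*(a) If $k\kappa<h<\infty$, there is a constant $C$, depending only on $(U_t)$, $k$ and $h$, such that every problem satisfying (E$_k$) has a price with $\|p\|_{h'}\le C$.*

*(b) If $1\le h<k\kappa$, there is no such constant, even for linear problems.*

For independent shocks, (a) also holds at $h=k\kappa$ (Corollary 1). We do not settle this endpoint in general.

## 3. Proofs

Steps 1–3 concern arbitrary σ-algebras. All components of an element $r\in\bar K_S$ are non-negative and have the same expectation, which we denote by $e(r)$.

**1. Individual prices.** Let $Y$ be the set of families $y=(y_t)$ of $\mathcal F_t$-measurable functions with $y_t\ge0$ and $\sum_ty_t\le1$ a.s. We first find non-negative $v_t\in L_1(\mathcal F_t)$ such that
$$F(x)+\sum_tEv_t\,(y_t-c_t(x_t))\le F^*\qquad(x\in H,\ y\in Y).\tag{6}$$

The number $F^*$ is the maximum of $F(x)$ on $H\times Y$ under the constraints $y_t-c_t(x_t)\ge0$ in $L_\infty(\mathcal F_t)$. Slater's condition holds at $x=x^0$, $y_t=1/|T|$. By (FA1), there are non-negative $\pi_t\in L_\infty(\mathcal F_t)^*$ with
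$$F(x)+\sum_t\pi_t(y_t-c_t(x_t))\le F^*\qquad(x\in H,\ y\in Y).$$
Decompose $\pi_t$ as in (FA2), with density $v_t$, singular part $\pi_t^s$ and sets $\Gamma_t^n\in\mathcal F_t$. Let $x_t^n$ equal $x_t^0$ on $\Gamma_t^n$ and $x_t$ elsewhere. Then
$$\pi_t^s(y_t-c_t(x_t^n))=\pi_t^s(\chi_{\Gamma_t^n}y_t)\ge0.$$
Hence (6) holds for $(x^n,y)$. Since $x^n\to x$ a.s., it holds for $(x,y)$ by (B) and (C).

Under (E$_k$) one can also require
$$\|v_t\|_{k'}\le1\qquad(t\in T).\tag{7}$$
Indeed, (E$_k$) with $\delta_t=(c_t(x_t)-y_t)^+$ produces a feasible $\tilde x$, so that
$$F(x)-\sum_t\|(c_t(x_t)-y_t)^+\|_k\le F^*.$$
The expression on the left is the minimum of the left-hand side of (6) over non-negative $v_t\in L_{k'}(\mathcal F_t)$ satisfying (7). These families form a weak\* compact convex set, and (FA3) gives the claim.

**2. Splitting the prices among subteams.** Put $\beta=\sup_{y\in Y}\sum_tEv_ty_t$.

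**Lemma 1.** *There are $r^S\in\bar K_S$, one for each subteam $S$, such that*
$$\sum_{S\ni t}r_t^S=v_t\quad(t\in T),\qquad\sum_Se(r^S)\le\beta.$$

*Proof.* Let $G$ be the set of families $(\sum_{S\ni t}r_t^S)_{t\in T}$ with $r^S\in\bar K_S$ and $\sum_Se(r^S)\le\beta$. It is convex and contains $0$.

It is also closed. A convergent sequence in $G$ is uniformly integrable, and hence so are its non-negative summands $r_t^S$. By (FA4) they converge weakly along a subsequence, and the cones $\bar K_S$ are weakly closed.

If $v\notin G$, there are therefore $u_t\in L_\infty(\mathcal F_t)$ with
$$\sum_tEv_tu_t>\sup_{g\in G}\sum_tEg_tu_t.\tag{8}$$
Let $\gamma=\|\sum_tu_t^+\|_\infty$. As the right-hand side of (8) is non-negative, $\gamma>0$. Since $(u_t^+/\gamma)\in Y$, the left-hand side is at most $\beta\gamma$.

On the other hand, $\gamma=\operatorname{ess\,sup}\sum_{t\in S}u_t$ for some subteam $S$. Use this subteam alone, with $r^S=(E_tp)_{t\in S}$, where $p\ge0$ and $Ep=\beta$. Maximizing over $p$ shows that the right-hand side of (8) is at least $\beta\gamma$, a contradiction. $\square$

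**3. Proof of Theorem 1.** Suppose that all the cones are closed. Choose integrable $p^S\ge0$ with $E_tp^S=r_t^S$ for $t\in S$, and put
$$p=\sum_Sp^S.\tag{9}$$
Then $Ep\le\beta$ and $E_tp\ge v_t$. Since $c_t\ge0$, for $x\in H$ we obtain
$$F(x)+Ep\,(1-c(x))\le F(x)+\beta-\sum_tEv_tc_t(x_t)\le F^*.$$
The last inequality follows from (6) on taking the supremum over $y$. Thus $p$ is a price.

Conversely, let $r\in\bar K_S$. Denote by $(\mathcal P_r)$ the problem with
$$A_t=[0,2],\qquad c_t(a)=a,\qquad F(x)=\sum_{t\in S}Er_tx_t.$$
For $x\in H$ we have
$$\sum_{t\in S}Er_tx_t\le e(r)\,\|c(x)\|_\infty,\tag{10}$$
because this is true on $K_S$ and passes to the closure. So $F^*=e(r)$, attained at $x_t=1/|S|$ for $t\in S$ and $x_t=0$ otherwise.

If $p$ is a price, then (1) gives
$$\sum_{t\in S}E(r_t-E_tp)(x_t-1/|S|)\le0$$
for all $\mathcal F_t$-measurable $x_t$ with values in $[0,2]$. As $1/|S|$ is an interior point of this interval,
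$$\text{every price for }(\mathcal P_r)\text{ satisfies }E_tp=r_t\quad(t\in S).\tag{11}$$
Hence priceability implies $r\in K_S$. $\square$

**4. Finding a cycle.** From now on we assume (2). For a tree $\tau$ with vertex set $S$, put
$$D(\tau)=\sum_{t\in S}\dim U_t-\sum_{\{t,u\}\in\tau}\dim(U_t\cap U_u)-\dim U_S.$$
Starting from any vertex, number $S$ so that each $i\ge2$ is adjacent to exactly one earlier vertex $j(i)$. Then
$$D(\tau)=\sum_{i\ge2}\Big[\dim\big(U_i\cap(U_1+\dots+U_{i-1})\big)-\dim(U_i\cap U_{j(i)})\Big].$$
It follows that $D(\tau)\ge0$, and that $S$ is decomposable if and only if $D(\tau)=0$ for some $\tau$. It also follows that a numbering with property (3), if one exists, can be started at any member.

**Lemma 2.** *A non-decomposable family of subspaces $(U_t)_{t\in S}$ contains an information cycle.*

*Proof.* We use induction on $|S|+\dim U_S$. We may assume that all proper subfamilies are decomposable. Families of one or two subspaces are always decomposable, so $m=|S|\ge3$. Let $\mathcal G$ be the graph on $S$ in which $t$ and $u$ are adjacent when $U_t\cap U_u\ne\{0\}$.

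*Case 1: $\mathcal G$ is connected.* Choose a hyperplane $N$ of $U_S$ containing none of the non-zero spaces $U_t\cap U_u$. It then contains no $U_t$.

Suppose that the family $(U_t\cap N)$ is decomposable. Write $D_N$ for its function $D$, and take $\tau$ with $D_N(\tau)=0$. Edges outside $\mathcal G$ contribute nothing to $D_N$. Replacing them by edges of $\mathcal G$, we may assume that $\tau$ is a spanning tree of $\mathcal G$. Intersection with $N$ lowers by one the dimensions attached to its $m$ vertices and $m-1$ edges, and it lowers the dimension of the sum by at least one. Therefore
$$D(\tau)\le D_N(\tau)+m-(m-1)-1=0,$$
a contradiction.

By induction, $(U_t\cap N)$ contains a cycle. Its span lies in $N$, so it is also a cycle for $(U_t)$.

*Case 2: $\mathcal G$ is disconnected.* A *relation* is a family of vectors $z_t\in U_t$ with zero sum. Call it *trivial* if it is a sum of relations with at most two non-zero entries each.

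In a decomposable family all relations are trivial. Indeed, by (3), the last entry can be removed by subtracting a two-term relation, and this can be repeated. Hence in our family every relation with a zero entry is trivial.

A trivial relation sums to zero on each component of $\mathcal G$. If all relations were trivial, $U_S$ would thus be the direct sum of the spans of the components. Concatenating numberings of the components would then give (3) for $S$. So there is a non-trivial relation $(\ell_t)$.

Let $J_u$ be the space of $u$-th entries of trivial relations. Then $\ell_u\notin J_u$ for every $u$, since otherwise $(\ell_t)$ would be the sum of a trivial relation and a relation with a zero entry.

Fix $t$ and suppose that $z=\sum_{u\ne t}a_u\ell_u\in U_t$. Pick $s\ne t$. The vectors $(a_u-a_s)\ell_u$ for $u\neq t$, together with $-z-a_s\ell_t$ at $t$, form a relation whose $s$-th entry is zero. It is trivial, so $a_u=a_s$ for all $u\ne t$, and $z=-a_s\ell_t$. This proves $Z\cap U_t=\mathbb R\ell_t$. Taking $z=0$ shows that the vectors $\ell_u$, $u\ne t$, are independent. Thus (4) holds. $\square$

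This proves (ii)$\Rightarrow$(iii) in Theorem 2.

**5. Gluing.** We now prove (iii)$\Rightarrow$(i). For a subspace $M$, let $\Pi_M$ be the orthogonal projection onto $M$ and $\varphi_M$ the standard Gaussian density on $M$. Lebesgue measure on $\{0\}$ is the unit mass.

Let $S=\{1,\dots,m\}$ satisfy (3) and let $r\in\bar K_S$. Put $W_i=U_1+\dots+U_i$ and $M_i=U_i\cap W_{i-1}$, and let $N_i$ be the orthogonal complement of $M_i$ in $U_i$. Regard $r_i$ as a function on $U_i$ and set $g_i=r_i\varphi_{U_i}$. The densities $g_i$ and $g_{j(i)}$ have the same marginal density $\bar g_i$ on $M_i$. This is clear for $r\in K_S$, and it is preserved by $L_1$ limits.

We construct absolutely continuous measures $\mu_i$ on $W_i$ with marginal densities $g_1,\dots,g_i$. Let $\mu_1$ have density $g_1$. Since $W_i=W_{i-1}\oplus N_i$, the map
$$z\mapsto(z',z'')=(\Pi_{W_{i-1}}z,\Pi_{N_i}z)$$
is an isomorphism of $W_i$ onto $W_{i-1}\times N_i$, and $\Pi_iz=\Pi_{M_i}z'+z''$. In these coordinates define
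$$\mu_i(dz',dz'')=\mu_{i-1}(dz')\,\frac{g_i(\Pi_{M_i}z'+z'')}{\bar g_i(\Pi_{M_i}z')}\,dz''.$$
A fraction with zero denominator is read as zero.

Since $M_i\subseteq U_{j(i)}$, the marginal density of $\mu_{i-1}$ on $M_i$ is $\bar g_i$. Hence the fraction is a probability density in $z''$ for $\mu_{i-1}$-almost all $z'$. Moreover, $\mu_i$ has marginal $\mu_{i-1}$ on $W_{i-1}$ and marginal density $g_i$ on $U_i$.

Divide the density of $\mu_m$ by $\varphi_{U_S}$ and evaluate the result at $\Pi_{U_S}\xi$. We obtain a function $p\ge0$ with $E_ip=r_i$ for all $i\in S$. Explicitly,
$$p=C_0\,e^{Q(\xi)/2}\,\frac{\prod_{i=1}^mr_i}{\prod_{i=2}^m\bar g_i(\Pi_{M_i}\xi)},\qquad Q(z)=|\Pi_{U_S}z|^2-\sum_{i=1}^m|\Pi_iz|^2,\tag{12}$$
where $C_0$ depends only on the subspaces. So $K_S$ is closed, and Theorem 1 applies.

**6. A cycle excludes prices.** Let $S=\{1,\dots,m\}$ and $(\ell_t)$ satisfy (4). Let $N$ be the span of the differences of $\ell_1,\dots,\ell_{m-1}$. It is non-zero because $m\ge3$.

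In the basis $\ell_1,\dots,\ell_{m-1}$ of $Z$, the space $N$ consists of the vectors with zero coordinate sum. It contains no $\ell_t$, and so $N\cap U_t=\{0\}$ for $t\in S$ by (4). Consequently $\Pi_t$ maps $N^\perp$ onto $U_t$.

Let $\mu$ be the uniform distribution on the unit ball of $N^\perp$. Its marginal on $U_t$ has a density $r_t\varphi_{U_t}$, where $r_t$ is bounded and vanishes outside the unit ball. Convolve $\mu$ with a centred Gaussian law of covariance $\varepsilon I$. This gives absolutely continuous measures whose marginal densities converge in $L_1$ to those of $\mu$ as $\varepsilon\to0$. Thus $r\in\bar K_S$ and $e(r)=1$.

Put $u_t(z)=(m-1)(\ell_t\cdot z)^2$ for $t<m$, and $u_m(z)=-(\ell_m\cdot z)^2$. Then
$$\sum_{t\in S}u_t(z)=\sum_{t<s<m}\big((\ell_t-\ell_s)\cdot z\big)^2.\tag{13}$$
This sum vanishes on $N^\perp$ and is positive elsewhere. Rescale all $\ell_t$ by one factor so that $|u_t(z)|\le m^{-2}$ whenever $|\Pi_tz|\le1$. Define
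$$\bar x_t=\big(m^{-1}-u_t(\xi)\big)\chi_{\{|\Pi_t\xi|\le1\}}\quad(t\in S),\qquad\bar x_t=r_t=0\quad(t\notin S).$$
This program is adapted and non-negative, and $\sum_t\bar x_t<1$ a.s. Indeed, if all the indicators equal one, the inequality follows from (13). Otherwise the sum is at most $(m-1)(m^{-1}+m^{-2})<1$. Also,
$$\sum_tEr_t\bar x_t=\int\Big(1-\sum_{t\in S}u_t\Big)d\mu=1.$$

Take $A_t=[0,2]$, $c_t(a)=a$ and
$$F(x)=\sum_{t\in T}E\big[r_tx_t-(x_t-\bar x_t)^2\big].\tag{14}$$
By (10), $\bar x$ is the unique solution and $F^*=1$. Let $F^*(b)$ be the optimal value when the budget is $b\in(0,2)$. Inequality (10) and the program $b\bar x$ give
$$b-(b-1)^2\sum_tE\bar x_t^2\le F^*(b)\le b.$$
So the derivative at $b=1$ equals $1$.

If $p$ were a price, (1) at $\bar x$ would force $p=0$, and $\bar x$ would maximize $F$ on $H$. But adding a small constant $\varepsilon>0$ to $\bar x_1$ raises $F$ by $\varepsilon-\varepsilon^2$. This proves (i)$\Rightarrow$(ii) and completes the proof of Theorem 2. $\square$

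**7. Proof of Theorem 3(a).** Below, $C$ denotes constants depending only on the subspaces, $k$ and $h$. Choose $v_t$ satisfying (6) and (7). The functions in Lemma 1 obey $0\le r_t^S\le v_t$. In view of (9), it suffices to prove the following: if $r\in\bar K_S$ and $\|r_t\|_{k'}\le1$ for $t\in S$, then there is $p\ge0$ with $E_tp=r_t$ $(t\in S)$ and $\|p\|_{h'}\le C$.

If $U_t\subseteq U_u$ for distinct $t,u\in S$, then $r_t=E_tr_u$, and $t$ may be discarded. So we assume that $S=\{1,\dots,m\}$ is an antichain, and we take $p$ from (12). The measure $\nu=pP$ has mass $e(r)\le1$.

Put $R=\max_{i\in S}|\Pi_i\xi|$. By (5) and homogeneity,
$$Q(\xi)\le(\kappa-m)R^2.\tag{15}$$
Choose $\theta\in(0,1)$ such that
$$m(k-1)+\frac{m-1}{\theta}+\frac{k(\kappa-m)}{\theta}\le h-1.\tag{16}$$
This is possible because the left-hand side equals $k\kappa-1$ at $\theta=1$. Define
$$\alpha_i=r_i^{1/(k-1)},\qquad\eta_i=\bar g_i(\Pi_{M_i}\xi)^{-\theta},\qquad\zeta=e^{\theta R^2/(2k)}.$$
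For $k=1$ set $\alpha_i=1$ instead; in that case $r_i\le1$. From (12) and (15),
$$p\le C_0\prod_{i=1}^m\alpha_i^{k-1}\ \prod_{i=2}^m\eta_i^{1/\theta}\ \ \zeta^{k(\kappa-m)/\theta}\qquad\nu\text{-a.e.}\tag{17}$$

We bound the $\nu$-integrals of the three kinds of factors. First, $\int\alpha_i\,d\nu\le1$; for $k>1$ this integral is $Er_i^{k'}$. Second, since $\theta<1$,
$$\int\zeta\,d\nu\le\sum_iEr_ie^{\theta|\Pi_i\xi|^2/(2k)}\le\sum_i\big(Ee^{\theta|\Pi_i\xi|^2/2}\big)^{1/k}\le C.$$
Third, by Hölder's inequality,
$$\int\eta_i\,d\nu=\int_{M_i}\bar g_i^{\,1-\theta}dz\le\Big(\int_{M_i}\bar g_i\,e^{\theta|z|^2/(2k)}dz\Big)^{1-\theta}\Big(\int_{M_i}e^{-(1-\theta)|z|^2/(2k)}dz\Big)^{\theta}\le C.$$
Here the integral in the first pair of parentheses is at most $\int\zeta\,d\nu$.

Raise (17) to the power $1/(h-1)$. By (16), the resulting exponents of $\alpha_i$, $\eta_i$ and $\zeta$ sum to at most one. Hölder's inequality for $\nu$ gives
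$$Ep^{h'}=\int p^{1/(h-1)}d\nu\le C.\qquad\square$$

**8. Proof of Theorem 3(b).** Let $S$ and $z$ attain the maximum in (5). We may assume $U_t\ne\{0\}$ for all $t\in S$: this is automatic if $|S|\ge2$, and every singleton gives the value $1$. Choose non-zero $\ell_t\in U_t$ lying in no other $U_u$, $u\in S$. This is possible since a real vector space is not a finite union of proper subspaces.

For each $t\in S$, the vectors $\ell_u$, $u\ne t$, are linearly independent modulo $U_t$. To see this, start a numbering with property (3) at $t$. Then $\ell_i\notin U_1+\dots+U_{i-1}$ for $i\ge2$, since $\ell_i\notin U_{j(i)}$. In particular, all the $\ell_u$ are independent.

For $\lambda\ge1$ put $\delta_t=\exp\big(-\lambda^2(1-|\Pi_tz|^2)/2\big)\le1$ and
$$B_t=\{a\in U_S:\ |\Pi_t(a-\lambda z)|\le1,\ \ |\ell_t\cdot(a-\lambda z)|\le\delta_t\},\qquad B=\bigcap_{t\in S}B_t.$$
The constants below do not depend on $\lambda$. The set $B$ lies in a ball of radius $C$ about $\lambda z$. By the independence just proved, its volume lies between $C^{-1}\prod_u\delta_u$ and $C\prod_u\delta_u$. For the same reason, its sections $\{\Pi_ta=\text{const}\}$ have volume at most $C\prod_{u\ne t}\delta_u$. In particular,
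$$P(\Pi_{U_S}\xi\in B)\le e^{-\lambda^2|z|^2/2+C\lambda}\prod_u\delta_u=e^{-\kappa\lambda^2/2+C\lambda}.\tag{18}$$

Let $r_t\varphi_{U_t}$ be the marginal densities of the uniform distribution on $B$. Then $r\in K_S$ and $e(r)=1$. These densities are at most $C/\delta_t$ and vanish outside the unit ball about $\lambda\Pi_tz$. Hence $r_t\le e^{\lambda^2/2+C\lambda}$, and
$$\|r_t\|_{k'}\le\|r_t\|_\infty^{1/k}\le\Lambda:=e^{\lambda^2/(2k)+C\lambda}.$$
The linear problem $(\mathcal P_{r/\Lambda})$ therefore satisfies (E$_k$): subtract the prescribed cuts from $x$ and use Hölder's inequality.

By (11), each price $p$ for this problem has $E_tp=r_t/\Lambda$. The event $\{\Pi_{U_S}\xi\in B_t\}$ belongs to $\mathcal F_t$, and $r_t$ vanishes outside it. So $p$ vanishes a.s. outside $\{\Pi_{U_S}\xi\in B\}$. Since $Ep=1/\Lambda$, Hölder's inequality and (18) yield
$$\|p\|_{h'}\ge\exp\Big(\frac{\lambda^2}{2}\Big(\frac\kappa h-\frac1k\Big)-C\lambda\Big).$$
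For $h<k\kappa$ this tends to infinity with $\lambda$. $\square$

## 4. Corollaries and applications

**1. Partially ordered time.** Let $T$ carry a partial order $\preccurlyeq$, as in [8]. Attach independent standard normal shocks $\xi_s$ to its elements, and put $\mathcal F_t=\sigma(\xi_s:s\preccurlyeq t)$.

A *crown* consists of elements $s_1,\dots,s_m,t_1,\dots,t_m$, $m\ge3$, such that $s_i\preccurlyeq t_j$ exactly when $j\equiv i$ or $j\equiv i+1\pmod m$. The *width* $w$ is the largest number of pairwise incomparable elements.

**Corollary 1.** *This structure is priceable if and only if $T$ contains no crown. In that case, the problems satisfying (E$_k$) admit prices with a uniform bound on $\|p\|_{h'}$ if and only if $h\ge kw$.*

*Proof.* Here (3) is the running intersection property of the sets $\{s:s\preccurlyeq t\}$. We use the following result of [1, 9]. All subfamilies of a finite family of finite sets have this property if and only if there are no $m\ge3$ sets and $m$ points such that, among these sets, the $i$-th point lies exactly in the $i$-th and the $(i+1)$-th, cyclically. In our case such a configuration is a crown. So Theorem 2 gives the first assertion.

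For coordinate subspaces, $|z|^2\le\sum_{t\in S}|\Pi_tz|^2$ on $U_S$, whence $\kappa=w$. By Theorem 3, only the case $h=kw$ remains. Formula (12) now reads
$$p=\prod_{i=1}^mr_i\Big/\prod_{i=2}^m\rho_i,\qquad\rho_i=E(r_i\mid\Pi_{M_i}\xi).$$
We have $\int\rho_i^{-1}d\nu=P(\rho_i>0)\le1$. Repeat Step 7 with the factors $\alpha_i^{k-1}$ and $\rho_i^{-1}$. Their exponents sum to $km-1\le kw-1$, so $\|p\|_{h'}\le1$. If $kw=1$, then simply $p=r_1\le1$. By (9), there is a price of norm less than $2^{|T|}$. $\square$

Under (E$_1$), linear time thus gives bounded prices, and a crown-free order of width $w\ge2$ gives prices in $L_{w/(w-1)}$.

A product of two finite chains is always priceable. Indeed, list the maximal elements of a subteam by increasing first coordinate. Then (3) holds with $j(i)=i-1$, and the remaining members can be appended. A product of three chains with at least two elements each is never priceable, since the two middle levels of $\{0,1\}^3$ form a crown.

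**2. Correlated signals.** Suppose that each agent observes one Gaussian variable and that the correlation matrix $\Sigma$ is non-singular.

**Corollary 2.** *This structure is priceable, and*
$$\kappa=\max_{\varepsilon\in\{-1,1\}^T}\varepsilon^\top\Sigma^{-1}\varepsilon.$$

*Proof.* The $U_t$ are independent lines, so every subteam is decomposable. Let $y_t$ be the scalar product of $z$ with the unit vector representing the $t$-th signal. The function in (5) becomes $y^\top\Sigma_S^{-1}y+\sum_{t\in S}(1-y_t^2)$ on $[-1,1]^S$, where $\Sigma_S$ is the principal submatrix indexed by $S$.

The diagonal entries of $\Sigma_S^{-1}$ are at least $1$. So this function is convex in each variable and attains its maximum at a vertex. Finally, $y^\top\Sigma_S^{-1}y\le\tilde y^\top\Sigma^{-1}\tilde y$ for every extension $\tilde y$ of $y$ to $T$. $\square$

For two agents with correlation $\rho$ we get $\kappa=2/(1-|\rho|)$. Under (E$_1$), prices can then be bounded uniformly in $L_s$ for $1\le s<2/(1+|\rho|)$, but not for $s>2/(1+|\rho|)$.

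**3. Fines for overdrafts.** Say that a rate $C$ *enforces the budget in $L_h$* if
$$F(x)-C\,\|(c(x)-1)^+\|_h\le F^*\qquad(x\in H).$$
At any higher rate, the maximizers of the penalized functional on $H$ are exactly the solutions of $(\mathcal P)$. By Hölder's inequality and (FA3), $C$ enforces the budget if and only if there is a price with $\|p\|_{h'}\le C$. Theorem 3 therefore gives

**Corollary 3.** *For a Gaussian structure without cycles, a single rate enforces the budget in $L_h$ in all problems satisfying (E$_k$) if $h>k\kappa$. No rate does so if $h<k\kappa$.*

**4. No-regret insurance.** In [8, Section 4], informational multipliers are interpreted as a fair insurance scheme under which the optimal program is never regretted. A cycle can rule out such a scheme even if the budget is kept as a hard constraint.

Consider problem (14). Suppose that integrable $q_t$ satisfy
$$F(x)+\sum_tE(q_t-E_tq_t)x_t\le F^*$$
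for all $x\in X$ with $c(x)\le1$. Let $\Delta_n=\{c(\bar x)\le1-1/n\}$. Add $\varepsilon\chi_{\Delta_n}$ to $\bar x_1$ and let $\varepsilon\downarrow0$. This gives
$$E(r_1+q_1-E_1q_1)\chi_{\Delta_n}\le0.$$
Since $P(\Delta_n)\to1$, we obtain $Er_1\le0$, whereas $Er_1=1$.

## 5. Appendix: Tools from functional analysis

**(FA1)** (Kuhn–Tucker theorem; see [8, (FA2)].) Let $F$ be a concave functional on a convex set, and $g$ a concave map of this set into an ordered Banach space. Suppose that some value of $g$ is interior to the positive cone and that $F$ attains its maximum $F^*$ on $\{g\ge0\}$. Then $F+\pi(g)\le F^*$ on the whole set for some continuous linear functional $\pi\ge0$.

**(FA2)** (Yosida and Hewitt [18].) Every non-negative $\pi\in L_\infty(\mathcal G)^*$ has the form $\pi(u)=Evu+\pi^s(u)$, where $0\le v\in L_1(\mathcal G)$ and $\pi^s\ge0$. Moreover, there are sets $\Gamma^n\in\mathcal G$ with $\sum_nP(\Gamma^n)<\infty$ and $\pi^s(u)=\pi^s(\chi_{\Gamma^n}u)$ for all $u$ and $n$.

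**(FA3)** (Kneser–Fan minimax theorem.) Let $\Phi(a,v)$ be concave in $a$ on a convex set, and affine and continuous in $v$ on a compact convex subset of a Hausdorff locally convex space. Then $\min_v\sup_a\Phi=\sup_a\min_v\Phi$.

**(FA4)** (Dunford–Pettis theorem; see [3].) A uniformly integrable sequence has a subsequence converging weakly in $L_1$.

**(FA5)** ([8, Theorem 1], with the trivial order and $g_t\equiv1$.) If (A) holds and a functional $G$ satisfies (C), then there are integrable $q_t$ such that $G(x)+\sum_tEq_t(x_t-E_tx_t)\le\max_HG$ for all $x\in X$. This fact is not used in the proofs of Theorems 1–3.
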